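# Optimal Degree for Sums of Bézier Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of independent Bézier random variables need not be Bézier, so in practice a new Bézier distribution is fitted to it. We determine how large the degree of that fit must be. Fix $d$ and consider sums of any number of independent Bézier variables of degree $d$ with ordered control points. As $\varepsilon\to0$, the least degree that approximates every such sum within Kolmogorov distance $\varepsilon$ is $\exp\big((1+o(1))\sqrt{2\theta_d\ln(1/\varepsilon)}\big)$, where $\theta_d$ is the root of an explicit equation. The required degree is therefore bounded independently of the number of summands and is smaller than every power of $1/\varepsilon$, but it exceeds every power of $\ln(1/\varepsilon)$. If the control points of the fit must also be ordered, the exponent doubles. The lower bounds apply to every method that returns a Bézier distribution, whatever its sample size or running time.

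## 1. Introduction

Simulation and routing models often require the distribution of a sum of independent inputs, such as the travel time along a path. When the inputs come from a flexible family, it is convenient to represent the sum in the same family. The Bézier distributions of Wagner and Wilson (1993) are one such family. Leiva et al. (2026) develop fast methods to fit them, based on restricting the control points to be ordered. They argue that convolutions cannot be expected in closed form, and they aggregate Bézier variables by sampling the sum and fitting a new Bézier distribution to the sample.

This scheme leaves the degree of the new distribution open. Theorem 1 of Leiva et al. (2026) gives an $\mathcal O(1/n)$ error for ordered control points of degree $n$, but its target must itself be a Bézier curve. A Bézier cumulative distribution function (cdf) is analytic inside its support, and this already fails for the sum of two uniform variables. A sum of $M$ uniform variables can have $2^M$ breakpoints (Bradley and Gupta 2002), and evaluating its cdf exactly is #P-hard (Dyer and Frieze 1988). Numerical methods for aggregate distributions include those of Pitschel (2019), Gunluk (2026), and Rodríguez-Aldavero and García-Ripoll (2026). To our knowledge, the degree needed to represent an aggregate has not been studied.

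We find this degree, with the sharp constant in the exponent, for summands of any fixed degree $d$ with ordered control points. Stated as a rate, the best worst-case error at degree $n$ is
$$\exp\Big(-(1+o(1))\frac{\ln^2 n}{2\theta_d}\Big)\quad\text{for general fits},\qquad \exp\Big(-(1+o(1))\frac{\ln^2 n}{8\theta_d}\Big)\quad\text{for ordered fits}.$$
Both rates beat every power of $1/n$, uniformly in the number of summands and their scales, and neither can be improved. They also give the cost of ordering the fit: it squares the required degree, up to $o(1)$ in the exponent.

Several ingredients are classical. Our example with uniform summands truncates the nowhere analytic cdf of Fabius (1966), whose derivatives have a known sign pattern (see Arias de Reyna 2017). Joining polynomial pieces through a change of parameter is an idea from parametric approximation (Sendov 1971, Szabados 1972, Konyagin 1990). Lorentz (1963) showed that polynomials of degree $n$ with positive Bernstein coefficients approximate like general polynomials of degree $\sqrt n$. The equation for $\theta_d$ is the capacity equation of Shannon (1948) for letters of unequal cost. The new parts are a count of the singularities of a sum that are visible at accuracy $\varepsilon$, and a construction that attains this count without cancellation.

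Section 2 fixes notation and Section 3 states the main result. Sections 4 and 5 give the upper and lower bounds, and Section 6 discusses their scope. All proofs are collected in Appendix A.

## 2. Bézier distributions and their sums

Let $B_{n,i}(t)=\binom ni t^i(1-t)^{n-i}$. Control points $(x_i,z_i)$, $i=0,\dots,n$, with $z_0=0$ and $z_n=1$ define
$$P_x(t)=\sum_{i=0}^n B_{n,i}(t)x_i,\qquad P_z(t)=\sum_{i=0}^n B_{n,i}(t)z_i .$$
If $P_x'>0$ and $P_z'\ge0$ on $(0,1)$, then $G(P_x(t))=P_z(t)$ defines a cdf $G$, equal to $0$ left of $x_0$ and to $1$ right of $x_n$. We write $\mathcal S_n$ for the set of these cdfs, with arbitrary $x_0<x_n$.

The subset $\mathcal C_n$ consists of the cdfs that admit *ordered* control points, meaning $\Delta x_i=x_{i+1}-x_i\ge0$ and $\Delta z_i=z_{i+1}-z_i\ge0$. Equivalently, $P_x'$ and $P_z'$ have nonnegative Bernstein coefficients. Nonnegativity of Bernstein coefficients is preserved by sums, products, degree elevation, and restriction to a subinterval. Both $\mathcal S_n$ and $\mathcal C_n$ grow with $n$ and are invariant under translation and scaling.

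Let $\mathcal A_d$ be the set of cdfs of sums $S=X_1+\dots+X_M$, where $M\ge1$ is arbitrary and the $X_j$ are independent with cdfs in $\mathcal C_d$. We use the Kolmogorov distance $\|F-G\|=\sup_x|F(x)-G(x)|$.

**Definition 1.** $N_d^{\mathcal S}(\varepsilon)$ is the least $n$ such that every $F\in\mathcal A_d$ has some $G\in\mathcal S_n$ with $\|F-G\|\le\varepsilon$. The degree $N_d^{\mathcal C}(\varepsilon)$ is defined in the same way with $G\in\mathcal C_n$.

Throughout, $\hat\mu(\xi)=\int e^{\mathrm i\xi x}\,d\mu(x)$. The positive constants $c$ and $C$ depend only on $d$ and may change from line to line.

## 3. The degree of an aggregate

Uniform summands, which form the case $d=1$, already rule out a polylogarithmic degree.

**Example 1.** Let $k\ge2$, let $U_j$ be independent and uniform on $[0,1]$, and let $F$ be the cdf of $\sum_{j=0}^{k-1}2^jU_j$. With $s(l)$ the binary digit sum of $l$,
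$$F(x)=\frac{2^{-k(k-1)/2}}{k!}\sum_{l=0}^{2^k-1}(-1)^{s(l)}(x-l)_+^k .$$
The signs of $l=2v$ and $l=2v+1$ cancel, so $F^{(k)}=(-1)^{s(v)}2^{-k(k-1)/2}$ on $(2v,2v+1)$ for $0\le v<2^{k-1}$. Hence each of the $2^{k-2}$ blocks $[4v,4v+3]$ contains two $k$-th differences of $F$, with step $1/k$, that have opposite signs and modulus $k^{-k}2^{-k(k-1)/2}$.

Suppose that $G\in\mathcal S_n$ and $\|F-G\|<k^{-k}2^{-k(k+1)/2}$. The corresponding differences of $G$ then have the same signs. So $G^{(k)}$ changes sign in every block that contains neither $x_0$ nor $x_n$. By induction on $k$, we have $G^{(k)}(P_x(t))=R_k(t)/P_x'(t)^{2k-1}$ for a polynomial $R_k$ of degree at most $k(n-1)$. Therefore
$$n\ge (2^{k-2}-2)/k. \tag{1}$$

For general $d$, put $d_0=\lfloor (d+1)/2\rfloor$ and $d_1=\lceil (d+1)/2\rceil$, and let $\theta_d>0$ solve
$$e^{-\theta_d/d_0}+e^{-\theta_d/d_1}=1. \tag{2}$$
For odd $d$ this gives $\theta_d=\frac{d+1}{2}\ln2$. For $d=2$ it gives $\theta_2=2\ln\frac{1+\sqrt5}{2}$.

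**Theorem 1.** *Fix $d\ge1$. As $\varepsilon\to0$,*
$$\ln N_d^{\mathcal S}(\varepsilon)=(1+o(1))\sqrt{2\theta_d\ln(1/\varepsilon)},\qquad \ln N_d^{\mathcal C}(\varepsilon)=(2+o(1))\sqrt{2\theta_d\ln(1/\varepsilon)}.$$
*In the upper bounds, the $o(1)$ terms can be replaced by an additive $\mathcal O(\ln\ln(1/\varepsilon))$. The same holds for the lower bounds when $d=1$.*

*Proof.* Given in Appendix A.5.

**Corollary 1.** *Fix $d\ge 1$. As $n\to\infty$,*
$$\sup_{F\in\mathcal A_d}\inf_{G\in\mathcal S_n}\|F-G\|=e^{-(1+o(1))\ln^2n/(2\theta_d)},\qquad \sup_{F\in\mathcal A_d}\inf_{G\in\mathcal C_n}\|F-G\|=e^{-(1+o(1))\ln^2n/(8\theta_d)}.$$

*Proof.* Given in Appendix A.5.

A Monte Carlo sample of size $m$ determines the cdf of the sum to accuracy of order $m^{-1/2}$. By Theorem 1, ordered control points reach this accuracy for all sums at degree $\exp\big((2+o(1))\sqrt{\theta_d\ln m}\big)$, and not before.

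## 4. Upper bound

### 4.1. Regularity of the summands

Ordered control points confine the singularities of a summand to its two endpoints. They also prevent both singularities from being too strong at once.

**Lemma 1.** *Let $X$ have cdf in $\mathcal C_d$ with $x_0=0$ and $x_d=w$, law $\mu$, and density $f$.*

*(i) There are $\alpha_0,\alpha_1\in[1/d,1]$ with $e^{-\theta_d\alpha_0}+e^{-\theta_d\alpha_1}\le1$ such that, for all $r>0$ and all $x$,*
$$\mathbb P[X\le r]\le C(r/w)^{\alpha_0},\quad \mathbb P[X\ge w-r]\le C(r/w)^{\alpha_1},\quad \mathbb P[x\le X\le x+r]\le C(r/w)^{1/d}.$$

*(ii) $|\hat\mu(\xi)|\le\exp(-c\min\{w^2\xi^2,1\})$ for all real $\xi$.*

*(iii) $|f^{(l)}(x)|\le l!\,\big(C/\min\{x,w-x\}\big)^{l+1}$ for $0<x<w$ and $l\ge0$.*

*Proof.* Given in Appendix A.1.

Call $F\in\mathcal A_d$ *normalized* if each $X_j$ has support $[0,w_j]$ and $\sum_jw_j^2=1$. Translation and scaling reduce every sum to this case. For a large parameter $L$, we write
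$$J=[\mathbb ES-L,\ \mathbb ES+L],\qquad D=\lceil L\rceil,\qquad \delta=e^{-4dL}.$$

**Lemma 2.** *If $F$ is normalized, then $\mathbb P[S\notin J]\le2e^{-2L^2}$, and $F(x+h)-F(x)\le Ch^{1/(2d)}$ for all $x$ and all $h>0$.*

*Proof.* Given in Appendix A.1.

### 4.2. From singularities to a single curve

Each singularity of the sum arises by choosing one endpoint of every summand. Most of these are too weak, or too close to one another, to matter at accuracy $e^{-L}$. Proposition 1 bounds the number of polynomial pieces needed for the rest.

**Proposition 1.** *For all $L\ge L_0(d)$ and every normalized $F\in\mathcal A_d$, the interval $J$ can be partitioned into at most $L^8e^{\sqrt{2\theta_dL}}$ intervals, on each of which $F$ is within $2e^{-L}$ of a polynomial of degree at most $D$.*

*Proof.* Given in Appendix A.2.

The pieces can then be joined into one Bézier curve.

**Proposition 2.** *Let $L\ge L_0(d)$, let $F\in\mathcal A_d$ be normalized, and suppose that $J$ has such a partition into $m\le e^{L/2}$ intervals. Then $F$ is within $CL^2me^{-L}$ of a cdf in $\mathcal S_n$ with $n\le CL^4m$. It is within the same distance of a cdf in $\mathcal C_n$ with $n\le CL^6m^2$.*

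*Proof.* Given in Appendix A.2.

## 5. Lower bound

### 5.1. General control points

For $d\ge2$, the two endpoints of a summand may have different strengths. The extremal sums then have overlapping singularities, which could cancel. We prevent this by choosing the $z$-coordinates at random.

For $u\in[0,1]$, let $\mu_u$ be the law with ordered control points
$$x_i=\begin{cases}0,&i<d_0,\\1,&i\ge d_0,\end{cases}\qquad z_0=0,\quad z_1=\dots=z_{d-1}=1-u,\quad z_d=1.$$
Then $\mu_u=(1-u)\mu_0+u\mu_1$, and we use this formula to define $\mu_u$ for complex $u$. A suitable $u$ isolates either endpoint in a narrow band of frequencies.

**Lemma 3.** *Let $d\ge2$. There are nonzero complex constants $c_0,c_1$ with the following property. For $\tau\in\{0,1\}$ and $\omega\ge1$, there is a complex $u$ with $|u|\le1$ such that*
$$\hat\mu_u(\xi)=c_\tau e^{\mathrm i\tau\xi}\,\omega^{-1/d_\tau}\Big(1+\mathcal O\big(\omega^{-1/d}+|\xi/\omega-1|\big)\Big),\qquad \omega/2\le\xi\le2\omega .$$

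*Proof.* Given in Appendix A.3.

On the other hand, a Bézier cdf of degree $n$ can imitate only $\mathcal O(n)$ separated singularities.

**Lemma 4.** *For every $G\in\mathcal S_n$ there is a set $E\subset\mathbb C$ of at most $3n+1$ points with the following property. If $s$ is real and the disc $|z-s|<2r$ avoids $E$, then $G$ extends analytically from $(s-2r,s+2r)$ to this disc. The extension is bounded by an absolute constant on $|z-s|\le r$.*

*Proof.* Given in Appendix A.3.

**Proposition 3.** *For $d\ge2$, we have $\liminf_{\varepsilon\to0}\ln N_d^{\mathcal S}(\varepsilon)/\sqrt{\ln(1/\varepsilon)}\ge\sqrt{2\theta_d}$.*

*Proof.* Given in Appendix A.3.

### 5.2. Ordered control points

An ordered fit can be replaced by a general fit whose degree is roughly its square root. This doubles the exponent in the lower bound.

**Proposition 4.** *Let $F\in\mathcal A_d$ and $G\in\mathcal C_n$ satisfy $\|F-G\|\le\varepsilon\le\varepsilon_0(d)$. Then there is $\tilde G\in\mathcal S_{\tilde n}$ with $\tilde n\le C\sqrt n\,\ln(n/\varepsilon)$ and $\|F-\tilde G\|\le C\varepsilon$.*

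*Proof.* Given in Appendix A.4.

## 6. Concluding remarks

For ordered summands of fixed degree, Theorem 1 settles the leading term in the logarithm of the degree needed for aggregation. Long sums are not the obstacle, since the lower bounds use only $\mathcal O(\sqrt{\ln(1/\varepsilon)})$ summands. The difficulty comes from summands whose widths form a roughly geometric progression.

The results are worst-case and asymptotic, and we have not optimized the lower-order factors. The upper bound chooses both coordinates of the control points. We do not claim that it is attained by the algorithms of Leiva et al. (2026), which place the $x$-coordinates at sample quantiles. The lower bounds do apply to those algorithms. They also apply to summands with unordered control points, but the sharp constant for that larger class remains open, as does the case in which $d$ grows with $1/\varepsilon$.

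## References

Arias de Reyna J (2017) Arithmetic of the Fabius function. arXiv:1702.06487.

Bradley DM, Gupta RC (2002) On the distribution of the sum of $n$ non-identically distributed uniform random variables. *Ann. Inst. Statist. Math.* 54.

Conway JB (1978) *Functions of One Complex Variable I* (Springer).

Dyer ME, Frieze AM (1988) On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.* 17.

Erdélyi A (1956) *Asymptotic Expansions* (Dover).

Erdélyi T, Szabados J (1988) On polynomials with positive coefficients. *J. Approx. Theory* 54:107–122.

Fabius J (1966) A probabilistic example of a nowhere analytic $C^\infty$-function. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 5:173–174.

Gunluk K (2026) Deterministic volume estimation of truncated hypercubes. arXiv:2605.19809.

Hörmander L (1983) *The Analysis of Linear Partial Differential Operators I* (Springer).

Konyagin SV (1990) Parametric approximation of piecewise analytic functions. *Math. Notes* 48:1010–1017.

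Leiva E, Medaglia AL, Zuluaga LF (2026) Computational framework for Bézier distributions. arXiv:2606.23841.

Lorentz GG (1963) The degree of approximation by polynomials with positive coefficients. *Math. Ann.* 151:239–251.

Petrov VV (1995) *Limit Theorems of Probability Theory* (Oxford University Press).

Pitschel T (2019) Efficient computation of the cumulative distribution function of a linear mixture of independent random variables. arXiv:1906.07186.

Rodríguez-Aldavero JJ, García-Ripoll JJ (2026) High-resolution tensor-network Fourier methods for exponentially compressed non-Gaussian aggregate distributions. arXiv:2603.23106.

Sendov B (1971) Parametric approximation. *Annuaire Univ. Sofia Fac. Math.* 64.

Shannon CE (1948) A mathematical theory of communication. *Bell System Tech. J.* 27.

Szabados J (1972) On parametric approximation. *Acta Math. Acad. Sci. Hungar.* 23.

Trefethen LN (2013) *Approximation Theory and Approximation Practice* (SIAM).

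Wagner MAF, Wilson JR (1993) Using univariate Bézier distributions to model simulation input processes. *Proc. Winter Simulation Conference*.

## Appendix A. Proofs

### A.1. Regularity

*Proof of Lemma 1.* Write $q=P_x'=d\sum_i\Delta x_iB_{d-1,i}$ and $p=P_z'=d\sum_i\Delta z_iB_{d-1,i}$. Then $X=P_x(T)$, where $T$ has density $p\le d$.

(i) Choose $a\in\{1,\dots,d\}$ with $\Delta x_{a-1}\ge w/d$, and put $b=d+1-a$. Then $q(t)\ge wt^{a-1}(1-t)^{b-1}$. Integration gives, for $t<t'$,
$$P_x(t)\ge cwt^a,\qquad w-P_x(t)\ge cw(1-t)^b,\qquad P_x(t')-P_x(t)\ge cw(t'-t)^d .$$
The three probability bounds follow, with $\alpha_0=1/a$ and $\alpha_1=1/b$.

It remains to show that the root $\theta$ of $e^{-\theta/a}+e^{-\theta/b}=1$ is at most $\theta_d$. By symmetry take $a\le b$, and put $v=e^{-\theta/b}\in[1/2,1)$. The ratio $b/a=\ln(1-v)/\ln v$ increases with $v$. Moreover,
$$\frac{d+1}{\theta}=\frac1{|\ln v|}+\frac1{|\ln(1-v)|}.$$
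The derivative of the right side has the sign of $g(v)-g(1-v)$, where $g(v)=\ln^2(1-v)/v$. The power series of $g$ has nonnegative coefficients, so this derivative is nonnegative for $v\ge1/2$. Hence $\theta$ is largest for the most balanced pair $(a,b)=(d_0,d_1)$.

(ii) On $[1/4,3/4]$ we have $p\ge c$ and $cw\le q\le dw$. So $f\ge c/w$ on an interval of length $c'w$, where $c'>0$ depends only on $d$. Thus $\mu$ dominates a fixed multiple of the uniform law on that interval, and
$$|\hat\mu(\xi)|\le1-c\Big(1-\Big|\frac{\sin(c'w\xi/2)}{c'w\xi/2}\Big|\Big).$$
This implies the claim.

(iii) Let $x=P_x(t)$. By reflection we may assume $t\le1/2$. For complex $|z|\le t/(4d)$,
$$|B_{d-1,i}(t+z)/B_{d-1,i}(t)-1|\le e^{1/4}-1<1/3 .$$
The coefficients of $p$ and $q$ are nonnegative, so $|q(t+z)-q(t)|\le q(t)/3$ and $|p(t+z)|\le4d/3$. Hence $P_x$ is injective on this disc, and its image contains the disc of radius $tq(t)/(6d)$ about $x$. There $f=(p/q)\circ P_x^{-1}$ is analytic and bounded by $2d/q(t)$.

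Since $q(s)\le2^{d-1}q(t)$ for $s\le t$, we have $x\le2^{d-1}tq(t)$. So the radius is at least $cx$ and the bound is at most $C/x$. Cauchy's estimate completes the proof. ∎

*Proof of Lemma 2.* The tail bound is Hoeffding's inequality. For the second bound we may assume $h\le1$. If some $w_j\ge\sqrt h$, condition on the other summands and apply Lemma 1(i).

Otherwise, Lemma 1(ii) shows that the law $\mu$ of $S$ satisfies $|\hat\mu(\xi)|\le e^{-c\xi^2}$ for $|\xi|\le h^{-1/2}$. Esseen's concentration inequality (Petrov 1995, Chapter 1) states that
$$\mathbb P[x\le S\le x+\ell]\le C\ell\int_{|\xi|\le1/\ell}|\hat\mu(\xi)|\,d\xi .$$
Taking $\ell=\sqrt h\ge h$ gives the bound $C\sqrt h$. ∎

### A.2. The upper bound

*Proof of Proposition 1.* Write $\theta=\theta_d$ and $y=\sqrt{2\theta L}$. Call an interval *bad* if no polynomial of degree at most $D$ is within $2e^{-L}$ of $F$ on it. We show that, for $\delta\le h\le2L$,
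$$\text{a grid of mesh }h\text{ has at most }L^6e^y\text{ bad cells.} \tag{3}$$
This suffices. Start from $J$ and bisect bad intervals until none remain. By Lemma 2, no interval shorter than $\delta$ is bad. So there are at most $CL$ levels and at most $L^8e^y$ final intervals.

*Step 1: smooth measures.* Let $\mu$ be the law of $S$ and let $\gamma$ be uniform on $[0,\delta]$. By Lemma 2, replacing $\mu$ by $\mu*\gamma$ changes $F$ by at most $Ce^{-2L}$.

Call a positive measure $\nu$ of mass at most one *smooth* if $|\hat\nu(\xi)|\le e^{-2L}$ for $|\xi|\ge1/h$. For such $\nu$, consider the inversion formula
$$(\nu*\gamma)((x',x])=\frac1{2\pi}\int\frac{e^{-\mathrm i\xi x'}-e^{-\mathrm i\xi x}}{\mathrm i\xi}\,\hat\nu(\xi)\hat\gamma(\xi)\,d\xi .$$
Since $|\hat\gamma(\xi)|\le\min\{1,2/(\delta|\xi|)\}$, the frequencies $|\xi|\ge1/h$ contribute at most $CLe^{-2L}$. The other frequencies give a real function of $x$ whose $l$-th derivative is at most $h^{-l}$ in modulus for $l\ge1$. On an interval of length $h$, its Taylor polynomial of degree $D$ has error at most $1/(D+1)!\le e^{-2L}$. Thus, on every cell, the distribution function of $\nu*\gamma$ is within $CLe^{-2L}$ of a polynomial of degree at most $D$.

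*Step 2: large and small summands.* Let $V=\sum_j\min\{w_j^2/h^2,1\}$. If $V\ge2L/c$, with $c$ from Lemma 1(ii), then $\mu$ is smooth and no cell is bad. So assume $V\le CL$.

Call $X_j$ *large* if $w_j\ge L^3h$, and label the large summands $1,\dots,k$. Then $k\le V\le CL$. The other widths satisfy $\sum_{j>k}w_j^2\le L^6h^2V\le CL^7h^2$. By Hoeffding's inequality, the sum $Y=\sum_{j>k}X_j$ satisfies
$$\mathbb P[\,|Y-\mathbb EY|>L^5h\,]\le e^{-2L}. \tag{4}$$

*Step 3: splitting a large summand.* Put $r=L^2h$. Let $\chi_j$ be the indicator of $[3r/2,w_j-3r/2]$ convolved with $D$ uniform densities on $[-r/(2D),r/(2D)]$. This is a standard cutoff (Hörmander 1983, Section 1.3). It takes values in $[0,1]$, vanishes outside $[r,w_j-r]$, and equals $1$ on $[2r,w_j-2r]$. It satisfies $|\chi_j^{(l)}|\le(2D/r)^l$ for $l\le D$.

Split the law of $X_j$ as $\mu_j^0+\mu_j^*+\mu_j^1$. Here $\mu_j^*$ has density $\chi_jf_j$, while $\mu_j^0$ and $\mu_j^1$ are the remaining parts on $[0,2r]$ and $[w_j-2r,w_j]$. Lemma 1(iii) and Leibniz's rule give $|(\chi_jf_j)^{(D)}|\le(C/r)(CD/r)^D$. Integrate by parts $D$ times and use $w_j\le1$ and $r\ge\delta$. For $|\xi|\ge1/h$ and large $L$,
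$$|\hat\mu_j^*(\xi)|\le Ce^{4dL}(CD/L^2)^D\le e^{-3L}.$$

Put $\ell_j=\ln\big(w_j/(L^3h)\big)\ge0$, so that $2r/w_j=(2/L)e^{-\ell_j}$. Let $\alpha_{j,0},\alpha_{j,1}$ be the exponents of $X_j$ from Lemma 1(i). For large $L$ and $\tau\in\{0,1\}$, the mass of $\mu_j^\tau$ is at most $\frac14e^{-\alpha_{j,\tau}\ell_j}$.

*Step 4: splitting the sum.* With $\mu_Y$ the law of $Y$, expand the convolution as
$$\mu=\nu^*+\sum_{\sigma\in\{0,1\}^k}\nu_\sigma,\qquad \nu_\sigma=\mu_1^{\sigma_1}*\dots*\mu_k^{\sigma_k}*\mu_Y .$$
Group the terms of $\nu^*$ by the first index $j$ at which $\mu_j^*$ occurs. This gives $|\hat\nu^*(\xi)|\le ke^{-3L}$ for $|\xi|\ge1/h$, so $\nu^*$ is smooth.

Call $\sigma$ *visible* if $\sum_j\alpha_{j,\sigma_j}\ell_j\le L$. The measures $\nu_\sigma$ with $\sigma$ not visible have total mass at most $2^k4^{-k}e^{-L}\le e^{-L}$. Put $s_\sigma=\mathbb EY+\sum_{j\le k}\sigma_jw_j$. By (4), each $\nu_\sigma*\gamma$ is carried by $[s_\sigma-3L^5h,\,s_\sigma+3L^5h]$, apart from a mass that totals at most $e^{-2L}$ over all $\sigma$.

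On a cell that misses these intervals for all visible $\sigma$, the polynomial approximation error is therefore at most $e^{-L}+CLe^{-2L}\le2e^{-L}$. Such a cell is not bad.

*Step 5: counting.* For $v\ge0$, define the nonincreasing function
$$A_\sigma(v)=\sum_{j\le k:\ \ell_j>v}\alpha_{j,\sigma_j}.$$
If $\sigma$ is visible, then $\int_0^\infty\theta A_\sigma(v)\,dv\le\theta L=y^2/2$. Hence $\theta A_\sigma(v)\le y-v$ for some $v\in[0,y]$. Rounding up, some integer $v\in[0,y+1]$ satisfies
$$\theta A_\sigma(v)\le y-v+1. \tag{5}$$

Fix this integer $v$. Summing over the restrictions of $\sigma$ to $\{j:\ell_j>v\}$ and using Lemma 1(i),
$$\sum e^{-\theta A_\sigma(v)}=\prod_{j:\ \ell_j>v}\big(e^{-\theta\alpha_{j,0}}+e^{-\theta\alpha_{j,1}}\big)\le1 .$$
So at most $e^{y-v+1}$ restrictions satisfy (5). The points $s_\sigma$ that share a restriction lie in an interval of length $kL^3e^vh$. Their neighborhoods of radius $3L^5h$ meet at most $7L^5e^v$ cells. Summing over $v$ gives at most $7(y+2)L^5e^{y+1}\le L^6e^y$ bad cells, which proves (3). ∎

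*Proof of Proposition 2.* Put $\eta=2e^{-L}$.

*Step 1: ordered pieces.* We use a fact due to Lorentz (see Erdélyi and Szabados 1988). If a real polynomial has no zero in the open disc with diameter $[a,b]$, then its Bernstein coefficients on $[a,b]$ are all nonnegative or all nonpositive. It suffices to check this for irreducible factors. It is clear for linear factors. The factor $(x-\zeta)(x-\bar\zeta)$ has coefficients $|a-\zeta|^2$, $\operatorname{Re}[(a-\zeta)(b-\bar\zeta)]$, and $|b-\zeta|^2$, all nonnegative when $\zeta$ is outside the disc.

Consider a piece with a nonconstant approximating polynomial $\pi$. Repeatedly bisect every interval of length at least $\delta$ whose open disc contains a zero of $\pi'$. There are at most $CL$ levels and at most $D$ bisections per level. Doing this on all pieces gives a partition $a_0<\dots<a_K$ of $J$ with $K\le CL^2m$. Put $\Delta_l=a_l-a_{l-1}$.

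If $\pi'$ has nonnegative coefficients on $[a_{l-1},a_l]$, set $g_l(s)=\pi(a_{l-1}+s\Delta_l)-\pi(a_{l-1})$. Otherwise $\pi$ is nonincreasing there or $\Delta_l<\delta$. In both cases $F$ increases by at most $2\eta$, and we set $g_l=0$. Thus $g_l(0)=0$, the derivative $g_l'$ has nonnegative Bernstein coefficients, $g_l'\le Dg_l(1)\le2D$, and
$$|F(a_{l-1}+s\Delta_l)-F(a_{l-1})-g_l(s)|\le2\eta,\qquad 0\le s\le1. \tag{6}$$

*Step 2: switches.* We need polynomials $\phi_1,\dots,\phi_K$ with $\phi_l(0)=0$, $\phi_l(1)=1$, $\phi_l'>0$ on $(0,1)$, and
$$\phi_l\le2\delta\ \text{ on }[0,(l-1)/K],\qquad \phi_l\ge1-2\delta\ \text{ on }[l/K,1].$$
Put $t_l=(l-\frac12)/K$ and $\rho=1/(2K)$.

For the ordered fit, take $\phi_l(t)=\mathbb P[\operatorname{Bin}(N,t)\ge Nt_l]$ with $N=\lceil2K^2\ln(1/\delta)\rceil\le CK^2L$. Hoeffding's inequality gives the two bounds. The Bernstein coefficients of $\phi_l$ form a nondecreasing sequence of zeros and ones.

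For the general fit, let $T_N$ be the Chebyshev polynomial with $N=\lceil K\ln(8K/\delta)\rceil\le CKL$. On $[0,1]$, the function $T_N(1+\rho^2-(t-t_l)^2)^2$ is at most $1$ when $|t-t_l|\ge\rho$, and at least $e^{2N\rho}/4$ when $|t-t_l|\le\rho/2$. Let $\Phi_l$ be its integral from $0$, normalized so that $\Phi_l(1)=1$. The mass outside $|t-t_l|\le\rho$ is at most $4e^{-2N\rho}/\rho\le\delta$. Take $\phi_l(t)=(1-\delta)\Phi_l(t)+\delta t$, which has degree at most $4N+1$.

*Step 3: the curve.* Define
$$P_x=a_0+\sum_l\Delta_l\phi_l,\qquad Z=\sum_lg_l\circ\phi_l,\qquad P_z=Z/Z(1).$$
Let $t\in[(l-1)/K,l/K]$ and $s=\phi_l(t)$. Then $P_x(t)$ is within $4L\delta$ of $a_{l-1}+s\Delta_l$. Also $Z(t)$ is within $4DK\delta$ of $\sum_{i<l}g_i(1)+g_l(s)$. By (6) and Lemma 2,
$$|Z(t)-F(P_x(t))|\le CK\eta .$$
In particular $|Z(1)-1|\le CK\eta$. So $(P_x,P_z)$ defines a Bézier cdf within $CK\eta$ of $F$ on $J$, and Lemma 2 gives the same bound outside $J$. Its degree is at most $D$ times that of the switches, as claimed.

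With binomial switches, $\phi_l$, $1-\phi_l$, and $\phi_l'$ have nonnegative Bernstein coefficients. The derivative $(g_l\circ\phi_l)'$ is a nonnegative combination of the products $\phi_l^i(1-\phi_l)^{D-1-i}\phi_l'$. Hence the control points are ordered. ∎

### A.3. The lower bound for general control points

*Proof of Lemma 3.* Here $P_x'$ is a positive multiple of $t^{d_0-1}(1-t)^{d_1-1}$, and
$$\hat\mu_0(\xi)=d\int_0^1e^{\mathrm i\xi P_x(t)}(1-t)^{d-1}dt,\qquad \hat\mu_1(\xi)=d\int_0^1e^{\mathrm i\xi P_x(t)}t^{d-1}dt .$$
We use the method of stationary phase (Erdélyi 1956, Chapter 2). As $\xi\to+\infty$, each integral is a sum of two endpoint contributions. If $P_x-\tau$ vanishes to order $a$ at $t=\tau$ and the amplitude vanishes to order $l$, that endpoint contributes a nonzero constant times $e^{\mathrm i\tau\xi}\xi^{-(l+1)/a}(1+\mathcal O(\xi^{-1/a}))$.

For $\hat\mu_\tau$, the endpoint $\tau$ has $l=0$ and $a=d_\tau$. The other endpoint has $l=d-1$ and contributes $\mathcal O(1/\xi)$. If $d_\tau\ge2$, the lemma therefore holds with $u=\tau$.

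The remaining case is $d=2$ and $\tau=0$. Then $\mu_u$ has density $1-2u+u(1-x)^{-1/2}$ on $(0,1)$, so
$$\hat\mu_u(\xi)=(1-2u)\frac{e^{\mathrm i\xi}-1}{\mathrm i\xi}+u\Big(e^{\mathrm i\xi}\sqrt{\pi}\,(\mathrm i\xi)^{-1/2}+\mathcal O(1/\xi)\Big).$$
Choosing $u=-(\pi\mathrm i\omega)^{-1/2}$ gives
$$\hat\mu_u(\xi)=\frac{\mathrm i}{\xi}+\frac{e^{\mathrm i\xi}}{\mathrm i}\Big(\frac1\xi-\frac1{\sqrt{\omega\xi}}\Big)+\mathcal O(\omega^{-3/2}).$$
This is the claim with $c_0=\mathrm i$. ∎

*Proof of Lemma 4.* Let $E$ consist of the values $P_x(t)$ at those complex $t$ for which $t\in\{0,1\}$, or $P_x'(t)=0$, or $P_z(t)\in\{-1,2\}$. Then $|E|\le2+(n-1)+2n$.

The real diameter of the disc avoids $x_0$ and $x_n$. If it lies outside $[x_0,x_n]$, then $G$ is constant on it. Otherwise it lies in $(x_0,x_n)$. The disc contains no critical value of $P_x$, so the real branch of $P_x^{-1}$ extends analytically to the whole disc. Then $P_z\circ P_x^{-1}$ extends $G$, omits $-1$ and $2$, and takes a value in $[0,1]$ at the center.

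Schottky's theorem (Conway 1978, Chapter XII) states that an analytic function on a disc that omits two fixed values is bounded on the concentric disc of half the radius. The bound depends only on the two values and on a bound for the function at the center. This proves the lemma. ∎

*Proof of Proposition 3.* Write $\theta=\theta_d$ and $p_\tau=e^{-\theta/d_\tau}$, so that $p_0+p_1=1$ by (2).

*Step 1: separated subset sums.* Fix a large integer $b$. Consider the $Q=\binom b{\lfloor p_1b\rfloor}$ words $\sigma\in\{0,1\}^b$ with exactly $\lfloor p_1b\rfloor$ ones. They all have the same value $\beta=\sum_l1/d_{\sigma_l}$, which is of order $b$. Stirling's formula gives
$$\ln Q=-b(p_0\ln p_0+p_1\ln p_1)+\mathcal O(\ln b)=\theta\beta+\mathcal O(\ln b). \tag{7}$$

Draw $v_1,\dots,v_b$ independently and uniformly from $[1,2]$. The sums $\sum_l\sigma_lv_l$ of two distinct words differ by less than $1/(2Q)$ with probability at most $1/Q$. So some choice of the $v_l$ has fewer than $Q/2$ such pairs. Deleting one word from each pair leaves a set $\mathcal W$ of at least $Q/2$ words whose sums are $1/(2Q)$-separated.

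Let $\lambda=16bQ$, let $m$ be large, and put $k=mb$. Until the last step, implied constants may depend on $b$. Take as widths $w_1,\dots,w_k$ the numbers $\lambda^gv_l$, for $0\le g<m$ and $1\le l\le b$, arranged in $m$ blocks according to $g$.

For $\sigma\in\mathcal W^m$, put $s_\sigma=\sum_j\sigma_jw_j$. If $g$ is the highest block in which $\sigma$ and $\sigma'$ differ, then
$$|s_\sigma-s_{\sigma'}|\ge\frac{\lambda^g}{2Q}-4b\lambda^{g-1}\ge\frac1{4Q}. \tag{8}$$

For $\mathbf u\in\mathbb C^k$, let $\nu_{\mathbf u}$ be the convolution of the measures $\mu_{u_j}$ dilated by $w_j$. When $\mathbf u\in[0,1]^k$, its cdf belongs to $\mathcal A_d$.

*Step 2: test functions.* Set
$$\omega=k^{10d},\qquad \rho=k^4/\omega,\qquad r=\omega\rho^2=k^8/\omega,\qquad \psi(z)=e^{\mathrm i\omega z-z^2/(2\rho^2)}.$$
Let $\Xi$ be normal with mean $\omega$ and variance $\rho^{-2}$. Since $\psi(x)=\mathbb Ee^{\mathrm i\Xi x}$, we have
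$$\Lambda_\sigma(\mathbf u):=\int\psi(x-s_\sigma)\,d\nu_{\mathbf u}(x)=\mathbb E\big[e^{-\mathrm i\Xi s_\sigma}\hat\nu_{\mathbf u}(\Xi)\big].$$

Fix $\sigma\in\mathcal W^m$. Choose $u_j^\sigma$ by Lemma 3, with $\tau=\sigma_j$ and frequency $w_j\omega$. For $|\xi/\omega-1|\le k^{-2}$, each of the $k$ factors has relative error $\mathcal O(k^{-2})$. Therefore
$$e^{-\mathrm i\xi s_\sigma}\hat\nu_{\mathbf u^\sigma}(\xi)=a_\sigma(1+\mathcal O(1/k)),\qquad a_\sigma=\prod_jc_{\sigma_j}(w_j\omega)^{-1/d_{\sigma_j}}.$$
Uniformly in $\sigma$,
$$\ln(1/|a_\sigma|)=\tfrac12\beta m^2\ln\lambda+\mathcal O(m\ln m).$$
The variable $\Xi$ leaves this band with probability at most $2e^{-k^4/2}$, and $|\hat\nu_{\mathbf u^\sigma}|\le3^k$ everywhere. Hence $|\Lambda_\sigma(\mathbf u^\sigma)|\ge|a_\sigma|/2$ for large $m$.

*Step 3: one real choice for many words.* Let $\ell(u)=\ell_0+\ell_1u$ have complex coefficients, and let $U$ be uniform on $[0,1]$. For $|u|\le1$ and $0<\kappa<1/3$,
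$$\mathbb P\big[\,|\ell(U)|<\kappa|\ell(u)|\,\big]\le6\kappa. \tag{9}$$
To see this, put $H=|\ell_0|+|\ell_1|\ge|\ell(u)|$. If $|\ell_1|\le H/3$, then $|\ell(U)|\ge H/3$ and the event is empty. Otherwise the event confines $U$ to a disc of radius $3\kappa$.

The function $\Lambda_\sigma$ is affine in each coordinate. Replace the coordinates of $\mathbf u^\sigma$ one at a time by independent uniform variables $U_j$, and apply (9) conditionally with $\kappa=1/(12k)$. With probability at least $1/2$,
$$|\Lambda_\sigma(\mathbf U)|\ge(12k)^{-k}|a_\sigma|/2 .$$
Averaging over $\sigma$, we find a single $\mathbf u\in[0,1]^k$ for which at least $\frac12(Q/2)^m$ words satisfy
$$|\Lambda_\sigma(\mathbf u)|\ge\exp\big(-\tfrac12\beta m^2\ln\lambda-\mathcal O(m\ln m)\big). \tag{10}$$
Let $F\in\mathcal A_d$ be the cdf of $\nu_{\mathbf u}$.

*Step 4: comparison with a Bézier cdf.* Suppose that $G\in\mathcal S_n$ and $\|F-G\|\le\varepsilon$. Integration by parts, together with $\int|\psi'|\le Ck^4$, gives
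$$|\Lambda_\sigma(\mathbf u)|\le Ck^4\varepsilon+\Big|\int\psi'(x)G(s_\sigma+x)\,dx\Big| .$$

Assume that the disc of radius $2r$ about $s_\sigma$ avoids the set $E$ of Lemma 4. Replace the segment $[-r,r]$ in the last integral by the two segments from $-r$ to $\mathrm ir$ and from $\mathrm ir$ to $r$. On them, $|\psi|=e^{-r^2/(2\rho^2)}=e^{-k^8/2}$ and $|\psi'|\le2\omega|\psi|$, while $G$ is bounded by Lemma 4. The real tails $|x|>r$ contribute at most $4e^{-k^8/2}$. Hence
$$|\Lambda_\sigma(\mathbf u)|\le Ck^4\varepsilon+Ck^8e^{-k^8/2}. \tag{11}$$

For a suitable constant $C_b$ and large $m$, the bounds (10) and (11) are incompatible whenever
$$\ln(1/\varepsilon)\ge\tfrac12\beta m^2\ln\lambda+C_b\,m\ln m. \tag{12}$$
So the disc of every word satisfying (10) meets $E$. These discs are disjoint for large $m$, by (8) and because $r\to0$. Therefore $3n+1\ge\frac12(Q/2)^m$.

*Step 5: the constant.* Given $\varepsilon$, take the largest $m$ that satisfies (12). This yields
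$$\liminf_{\varepsilon\to0}\frac{\ln N_d^{\mathcal S}(\varepsilon)}{\sqrt{\ln(1/\varepsilon)}}\ge\ln(Q/2)\sqrt{\frac2{\beta\ln\lambda}} .$$
By (7), both $\ln(Q/2)$ and $\ln\lambda$ equal $\theta\beta(1+o(1))$ as $b\to\infty$. The right side therefore tends to $\sqrt{2\theta}$. ∎

### A.4. The lower bound for ordered control points

*Proof of Proposition 4.* Normalize $F$ and put $L=\ln(1/\varepsilon)$. Restrict the curve of $G$ to the parameters with $P_x(t)\in J$, and rescale this parameter interval to $[0,1]$. By Lemma 2, the restricted curve satisfies $P_z(0)\le2\varepsilon$ and $P_z(1)\ge1-2\varepsilon$. Its control points are still ordered. Thus $q=P_x'$ and $p=P_z'$ have Bernstein coefficients in $[0,2Ln]$.

For complex $t$, we have $\sum_i|B_{n-1,i}(t)|=(|t|+|1-t|)^{n-1}$. It follows that $|p|,|q|\le4Ln$ on the region $|t|+|1-t|\le\cosh(n^{-1/2})$. This is the Bernstein ellipse of $[0,1]$ with parameter $R=e^{1/\sqrt n}$.

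A function that is analytic and bounded by $H$ in this ellipse is within $2HR^{-N}/(R-1)$ of a polynomial of degree $N$ on $[0,1]$ (Trefethen 2013, Theorem 8.2). So some $N\le C\sqrt n\ln(n/\varepsilon)$ gives errors below $\delta=\varepsilon^{4d}$ for both $p$ and $q$. Adding $\delta$ to the approximants gives positive polynomials $\tilde p$ and $\tilde q$ within $2\delta$ of $p$ and $q$.

Put $\tilde P_x(t)=P_x(0)+\int_0^t\tilde q$ and $Z(t)=\int_0^t\tilde p$. By Lemma 2,
$$|Z(t)-F(\tilde P_x(t))|\le C\varepsilon,\qquad |Z(1)-1|\le C\varepsilon .$$
Hence $(\tilde P_x,Z/Z(1))$ defines $\tilde G\in\mathcal S_{N+1}$ within $C\varepsilon$ of $F$ on its support. The bound extends to the whole line because $F$ is monotone. ∎

### A.5. The main result

*Proof of Theorem 1.* Write $L_\varepsilon=\ln(1/\varepsilon)$. Apply Propositions 1 and 2 with $L=L_\varepsilon+C\sqrt{L_\varepsilon}$, where $C$ is large enough for the error to be at most $\varepsilon$. Since $\sqrt L=\sqrt{L_\varepsilon}+\mathcal O(1)$,
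$$\ln N_d^{\mathcal S}(\varepsilon)\le\sqrt{2\theta_dL_\varepsilon}+\mathcal O(\ln L_\varepsilon),\qquad \ln N_d^{\mathcal C}(\varepsilon)\le2\sqrt{2\theta_dL_\varepsilon}+\mathcal O(\ln L_\varepsilon).$$

For $d\ge2$, the lower bound on $N_d^{\mathcal S}$ is Proposition 3. For $d=1$, take the largest $k$ with $k^{-k}2^{-k(k+1)/2}>\varepsilon$. Then $k\ln2\ge\sqrt{2L_\varepsilon\ln2}-\mathcal O(\ln L_\varepsilon)$, and (1) gives the lower bound with the stated error term.

Finally, apply Proposition 4 with $n=N_d^{\mathcal C}(\varepsilon)$. The upper bound shows that $\ln(n/\varepsilon)=\mathcal O(L_\varepsilon)$, so
$$\ln N_d^{\mathcal C}(\varepsilon)\ge2\ln N_d^{\mathcal S}(C\varepsilon)-\mathcal O(\ln L_\varepsilon).$$
This gives the remaining lower bound. ∎

*Proof of Corollary 1.* For either class, the worst-case error at degree $n$ is at most $\varepsilon$ if $n\ge N_d(\varepsilon)$, and at least $\varepsilon$ if $n<N_d(\varepsilon)$. Solving the relations of Theorem 1 for $\ln(1/\varepsilon)$ gives the two rates. ∎
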